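\documentclass{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{example}{{\it Example}}
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\ov}{\overline}
\newcommand{\wT}{\widehat{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{When does a minus-sign conjugate Riccati equation have a positive definite solution for every weight $G$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate Riccati equation $X=H-A^H\ov X(I+G\ov X)^{-1}A$, with $G,H>0$, always has exactly one positive solution in the scalar case. We determine how far this extends to matrices. For given $A$ and $H$, a positive definite solution exists for every $G>0$ if and only if $M=\ov H^{1/2}AH^{-1/2}$ satisfies $\|Mx\|\le\|x\|$ on the quadric $x^\top Mx=0$, and the solution is then always unique. We also characterize the pairs $(A,G)$, and the matrices $A$, for which no choice of the remaining coefficients gives two positive definite solutions. For a single equation, positivity of one Hermitian form on a quadric is sufficient for existence and uniqueness, although the solution need not be stabilizing. Under this condition, a shifted form of the accelerated iteration of Lin and Chiang never breaks down and converges with any prescribed order, also in the critical case. A correction of rank at most one then yields the solution.
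\end{abstract}

\section{Introduction}

Conjugate discrete-time algebraic Riccati equations (CDAREs) differ from the usual ones by a complex conjugation of the unknown. The version with the plus sign governs the optimal control of antilinear systems, and its extremal solutions have been studied in detail~\cite{Chiang2024,ChiangFan2022,Zhou2017}. This work concerns the version with the minus sign,
\begin{equation}\label{eq:C}
X=H-A^H\ov X(I+G\ov X)^{-1}A,
\end{equation}
where $A\in\CC^{n\times n}$ and $G,H$ are Hermitian positive definite. Lin and Chiang~\cite{LinChiang} substituted~\eqref{eq:C} into itself and obtained a standard Riccati equation with the coefficients
\begin{equation}\label{eq:one}
A_1=\ov A\Delta A,\quad G_1=\ov G-\ov A\Delta GA^\top,\quad H_1=H-A^H\ov H\Delta A,
\end{equation}
where $\Delta=(I+G\ov H)^{-1}$. They proved that~\eqref{eq:C} has a positive definite solution if $H_1>0$, and that it is unique and stabilizing if also $G_1>0$.

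These conditions miss something already for $n=1$. The function $x+|a|^2x/(1+gx)$ increases from $0$ to $\infty$, so the scalar equation has exactly one positive solution whatever the coefficients are. The matrix equation, however, may have none, even when $H=I$ and $A$ is diagonal (Example~\ref{ex:none}). We therefore ask: \emph{for which $A$ and $H$ does~\eqref{eq:C} have a positive definite solution for every $G>0$, and when is it unique?}

To answer this, we move $G$ into the constant term. Put
\begin{equation}\label{eq:BQ}
B=AH^{-1},\qquad Q_G=H^{-1}+\ov G-\ov A\,\ov H^{-1}A^\top,
\end{equation}
and consider, for a Hermitian matrix $Q$ that may be indefinite, the equation
\begin{equation}\label{eq:N}
\Psi_B(Z):=Z-B^H\ov Z^{-1}B=Q.
\end{equation}
We write $T_Z=\ov Z^{-1}B$, and $\wT=\ov TT$ for any square matrix $T$.

\begin{lemma}\label{lem:red}
The map $X\mapsto Z=X^{-1}-H^{-1}+Q_G$ is a bijection from the positive definite solutions of~\eqref{eq:C} to those of~\eqref{eq:N} with $Q=Q_G$. It satisfies $(I+G\ov X)^{-1}A=\ov X^{-1}T_ZX$. Moreover, $H_1>0$ if and only if $Q_G>0$.
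\end{lemma}
\begin{proof}
For $X>0$ put $W=\ov X^{-1}+G$. Then~\eqref{eq:C} reads $X=H-A^HW^{-1}A$, while $\ov Z=W-AH^{-1}A^H$. These are the two Schur complements of $\left[\begin{smallmatrix}H&A^H\\A&W\end{smallmatrix}\right]$. Hence a solution $X>0$ gives $Z>0$, and the Sherman--Morrison--Woodbury (SMW) formula gives $X^{-1}=H^{-1}+B^H\ov Z^{-1}B$, which is~\eqref{eq:N}. Conversely, if $Z>0$ solves~\eqref{eq:N}, the last formula defines a matrix $X>0$ that is mapped to $Z$, and SMW gives~\eqref{eq:C}. The second claim follows from $\ov ZW^{-1}A=BX$. For the third, take the two Schur complements with $W=\ov H^{-1}+G$.
\end{proof}

In particular, $X$ is stabilizing in the sense of~\cite{LinChiang} exactly when $\rho(\wT_Z)<1$. Call a vector $x$ \emph{isotropic} if $x^\top Bx=0$, and call the pair $(B,Q)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
x^HQx>0\quad\mbox{for every nonzero isotropic }x.
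\end{equation}
We prove that an admissible pair gives exactly one positive definite solution (Theorem~\ref{thm:suff}). This removes the hypothesis $G_1>0$ and weakens $H_1>0$ to positivity on a quadric. The condition is exact when $G$ is allowed to increase (Theorem~\ref{thm:G}), and this answers our question (Theorem~\ref{thm:all}). The same tools decide when there is at most one solution for every $H$, or for every $G$ and $H$ (Theorem~\ref{thm:H} and Corollary~\ref{cor:A}).

Unique solvability of~\eqref{eq:N} for $Q>0$ is known~\cite{Chiang2016,LiZhouLam}; see~\cite{FerranteLevy} for the equation without conjugation. A reduction like Lemma~\ref{lem:red} was used for the plus sign in~\cite{Zhou2017}. For indefinite $Q$, the closest work known to us is by Dancer and Swann~\cite{DancerSwann}, on a moment map which for invertible data amounts to~\eqref{eq:N} without conjugation. They found empty and positive-dimensional solution sets, and noted that Hermitian matrices in the kernel of the derivative have signature zero. A nonlinear form of this remark enters Lemma~\ref{lem:two}. For standard Riccati equations, superlinear convergence of the accelerated iteration in some critical and unstable cases was shown in~\cite{Chiang2021}.

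Section~\ref{sec:S} contains the solvability results, and Section~\ref{sec:I} extends the accelerated iteration of~\cite{LinChiang} to all admissible pairs. Examples and concluding remarks follow in Sections~\ref{sec:E} and~\ref{sec:C}. Two computational proofs are placed in the Appendix.

Throughout, $\ov A$, $A^\top$ and $A^H$ are the conjugate, the transpose and the conjugate transpose of $A$, and $\ran A$ and $\rho(A)$ are its range and spectral radius. Norms are Euclidean or spectral, and inequalities between Hermitian matrices refer to the Loewner order. A plane is a complex subspace of dimension two. We put $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, so that $w^\top Jw=0$ for all $w\in\CC^2$.

\section{Solvability criteria}\label{sec:S}

We begin with three facts about~\eqref{eq:N}, valid for any $B\in\CC^{n\times n}$. A \emph{change of basis} by a nonsingular matrix $P$ is the substitution
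\[
(B,Q,Z,x)\mapsto(P^\top BP,\ P^HQP,\ P^HZP,\ P^{-1}x).
\]
It preserves~\eqref{eq:N} and~\eqref{eq:adm}, and it replaces $T_Z$ by $\ov P^{-1}T_ZP$.

The antilinear map $\tau x=\ov{Tx}$ has square $\wT$. A plane $\ran C$, with $C\in\CC^{n\times2}$, is invariant under $\tau$ exactly when $TC=\ov CS$ for some $S\in\CC^{2\times2}$. The determinant of $\wT$ on this plane is then $|\det S|^2$. We say that $T$ \emph{contracts invariant planes} if $|\det S|<1$ for every such plane. Eigenvalues are always counted with multiplicity.

\begin{lemma}\label{lem:spec}
The eigenvalues of $\wT$ outside $[0,\infty)$ come in pairs $\mu,\ov\mu$. If $T$ contracts invariant planes, they have modulus less than one, and the product of any two eigenvalues in $[0,\infty)$ is less than one.
\end{lemma}
\begin{proof}
Let $\tau^2x=\mu x$ with $x\ne0$. If $\mu\ge0$, then $\tau x+\sqrt\mu\,x$ spans a $\tau$-invariant line, unless it is zero, in which case $x$ does. If $\mu\notin[0,\infty)$, then $x$ and $\tau x$ are independent, since $\tau x=\lambda x$ would give $\mu=|\lambda|^2$. They span an invariant plane on which $\wT$ has the eigenvalues $\mu,\ov\mu$. Induction on the quotient space gives the first claim, which is classical~\cite[Section~4.6]{HornJohnson}, and this plane gives the second. Given two eigenvalues in $[0,\infty)$, take an invariant line for the first and an invariant line in the quotient for the second. Together they determine an invariant plane with these two eigenvalues.
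\end{proof}

\begin{lemma}\label{lem:jac}
Let $Z>0$, and let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $\wT_Z$. The Jacobian determinant of $\Psi_B$, on the real space of Hermitian matrices, is
\[
\operatorname{Jac}\Psi_B(Z)=\prod_i(1+\mu_i)\prod_{i<j}(1-\mu_i\mu_j).
\]
It is nonzero if $T_Z$ contracts invariant planes. If it takes both signs on a connected open set, then $\Psi_B$ is not injective on that set.
\end{lemma}
\begin{proof}
The derivative is $D\mapsto D+T^H\ov DT$ with $T=T_Z$. Both sides of the formula are polynomials in the real and imaginary parts of $T$. It thus suffices to treat the matrices $T$ for which the $\mu_i$ are positive and distinct. These form a nonempty open set, because $\wT$ has a real characteristic polynomial. Using the invariant lines found above, we may assume that $T=\dg(\lambda_i)$ with $\lambda_i=\sqrt{\mu_i}$. The derivative then multiplies $d_{ii}$ by $1+\mu_i$, $\re d_{ij}$ by $1+\lambda_i\lambda_j$, and $\im d_{ij}$ by $1-\lambda_i\lambda_j$. This proves the formula.

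The second claim follows from Lemma~\ref{lem:spec}. The third holds because a continuous injection of a connected open subset of $\mathbb R^m$ into $\mathbb R^m$ has the same local degree at every point.
\end{proof}

\begin{lemma}\label{lem:two}
Let $Z_1,Z_2>0$ and $\Psi_B(Z_1)=\Psi_B(Z_2)$. If both $T_{Z_1}$ and $T_{Z_2}$ contract invariant planes, then $Z_1=Z_2$.
\end{lemma}
\begin{proof}
Put $T_j=T_{Z_j}$ and suppose that $D=Z_1-Z_2\neq0$. We have
\begin{equation}\label{eq:D}
D=B^H(\ov Z_1^{-1}-\ov Z_2^{-1})B=-T_1^H\ov DT_2.
\end{equation}
Simultaneous diagonalization shows that $Z_1^{-1}-Z_2^{-1}$ has the inertia of $-D$. By the first equality in~\eqref{eq:D}, $D$ has no more positive than negative eigenvalues, and conversely. Hence $m=\rk D$ is even.

Write $D=EYE^H$, where $E\in\CC^{n\times m}$ has rank $m$ and $Y$ is nonsingular. By~\eqref{eq:D} and its adjoint, $\ran E\subseteq\ran(T_j^H\ov E)$. So $T_j^H\ov E=ES_j$ for some $S_j\in\CC^{m\times m}$. It follows that $Y=-S_1\ov YS_2^H$, and therefore $|\det S_1\det S_2|=1$.

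On the other hand, $\wT_j^HE=ES_j\ov S_j$, so the eigenvalues of $S_j\ov S_j$ are among those of $\wT_j^H$. An even number of them lie outside $[0,\infty)$. As $m$ is even, the others can also be grouped in pairs. Lemma~\ref{lem:spec} now gives $|\det S_j|<1$ for $j=1,2$, a contradiction.
\end{proof}

\subsection{The solvability of~\eqref{eq:N}}

Admissibility can be tested with one real parameter. Let $B_s=(B+B^\top)/2$, and let $\eta(t)$ be the second smallest eigenvalue of
\[
\bb Q&t\ov B_s\\ tB_s&\ov Q\eb,\qquad t\ge0.
\]
The use of such a second eigenvalue for a symmetric constraint is due to Karow~\cite{Karow}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:test}
For all $t\ge0$ and $x\in\CC^n$,
\begin{equation}\label{eq:eta}
x^HQx+t\,|x^\top Bx|\ge\eta(t)\|x\|^2.
\end{equation}
The pair $(B,Q)$ is admissible if and only if $\eta(t)>0$ for some $t\ge0$.
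\end{lemma}
\begin{proof}
The block matrix is unitarily similar to the matrix of the real quadratic form $x^HQx+t\re(x^\top Bx)$ on $\CC^n=\mathbb R^{2n}$. Applying the Courant--Fischer theorem to the real two-dimensional subspace $\CC x$ gives~\eqref{eq:eta}, and with it the ``if'' part.

Conversely, choose $\eta>0$ so that $Q'=Q-\eta I$ still satisfies~\eqref{eq:adm}. If $Q'>0$, take $t=0$. Otherwise let $t$ be the maximum of $-x^HQ'x/|x^\top Bx|$ over the unit vectors with $x^HQ'x\le0$. Then $x^HQ'x+t|x^\top Bx|\ge0$ everywhere, with equality at a maximizer $x_0$. We may assume that $x_0^\top Bx_0>0$. Put $q(x)=x^HQ'x+t\re(x^\top Bx)$, and let $h$ lie in the real hyperplane $\im(x_0^\top B_sh)=0$. At $x=x_0+\epsilon h$, with $\epsilon$ real, we have $\im(x^\top Bx)=O(\epsilon^2)$, so $|x^\top Bx|-\re(x^\top Bx)=O(\epsilon^4)$. Hence $q(x_0+\epsilon h)\ge-O(\epsilon^4)$. Since $q(x_0)=0$, this forces $q(h)\ge0$. Thus $\eta(t)\ge\eta$.
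\end{proof}

\begin{theorem}\label{thm:suff}
Let $(B,Q)$ be admissible. Then~\eqref{eq:N} has exactly one positive definite solution $Z$, and
\begin{equation}\label{eq:low}
Z\ge\frac{4\eta(t)}{4+t^2}\,I\qquad\mbox{for all }t\ge0.
\end{equation}
The matrix $T_Z$ contracts invariant planes. In particular, $\wT_Z$ has at most one eigenvalue outside the open unit disk, and such an eigenvalue is simple and positive.
\end{theorem}
\begin{proof}
Let $Z>0$ be any solution, and let $T_ZC=\ov CS$ describe an invariant plane. We may assume that $C^HZC=I_2$. Then
\begin{equation}\label{eq:plane}
C^\top BC=S,\qquad C^HQC=I_2-S^HS.
\end{equation}
Let $\nu$ be an eigenvalue of $J^{-1}S$, so that $Sw=\nu Jw$ for a unit vector $w$. The vector $x=Cw$ is isotropic, and $x^HQx=1-|\nu|^2$. Hence both eigenvalues satisfy $|\nu|<1$, and $|\det S|<1$. So $T_Z$ contracts invariant planes. Lemma~\ref{lem:two} gives uniqueness, and Lemma~\ref{lem:spec} gives the claim on the eigenvalues.

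Next, fix $x$ and put $a=x^HZx$ and $b=x^HB^H\ov Z^{-1}Bx$. The Cauchy--Schwarz inequality gives $|x^\top Bx|\le\sqrt{ab}$. By~\eqref{eq:eta},
\[
\eta(t)\|x\|^2\le a-b+t\sqrt{ab}\le(1+t^2/4)\,a,
\]
which is~\eqref{eq:low}.

For existence, consider the set of $s\ge0$ for which $\Psi_B(Z)=Q_s:=Q+sI$ has a positive definite solution. All the pairs $(B,Q_s)$ are admissible. The set is nonempty: if $Q_s>0$, the map $Z\mapsto Q_s+B^H\ov Z^{-1}B$ sends the order interval $[Q_s,\,Q_s+B^H\ov Q_s^{-1}B]$ into itself, and Brouwer's theorem applies. The set is open in $[0,\infty)$ by Lemma~\ref{lem:jac} and the inverse function theorem. By Lemma~\ref{lem:test} and~\eqref{eq:low}, there is $\delta>0$, independent of $s$, such that all solutions satisfy $\delta I\le Z\le Q_s+\delta^{-1}B^HB$. So the set is also closed, and it contains $0$.
\end{proof}

\subsection{The solvability of~\eqref{eq:C} when $G$ varies}

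The converse rests on three obstructions, which are proved in Appendix~\ref{app:obs}.

\begin{lemma}\label{lem:obs}
Let $Q_0$ be Hermitian, and let $x$ be isotropic with $x^HQ_0x<0$. For $y\in\CC^n$ put $b=x^\top By$ and $c=y^\top Bx$.
\begin{itemize}
\item[{\rm(i)}] If $0<|b|<|c|$ for some $y$, then~\eqref{eq:N} has at least two positive definite solutions for some $Q>Q_0$.
\item[{\rm(ii)}] If $b\ov c\notin\mathbb R$ for some $y$, then~\eqref{eq:N} has no Hermitian solution for some $Q>Q_0$.
\item[{\rm(iii)}] If $Bx=\kappa B^\top x$ with $|\kappa|\le1$, then~\eqref{eq:N} has no positive definite solution for any $Q\ge0$ with kernel $\CC x$. Some such $Q$ satisfies $Q>Q_0$.
\end{itemize}
\end{lemma}

If $Bx$ and $B^\top x$ are linearly independent, then $(b,c)$ takes every value in $\CC^2$, so both (i) and (ii) apply.

\begin{theorem}\label{thm:G}
Let $A\in\CC^{n\times n}$, $H>0$ and $G_0\ge0$, and define $B$ and $Q_0=Q_{G_0}$ by~\eqref{eq:BQ}. Consider the following statements.
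\begin{itemize}
\item[{\rm(a)}] $x^HQ_0x\ge0$ whenever $x^\top Bx=0$.
\item[{\rm(b)}] For every $G>G_0$,~\eqref{eq:C} has exactly one positive definite solution.
\item[{\rm(c)}] For every $G>G_0$,~\eqref{eq:C} has at least one positive definite solution.
\item[{\rm(d)}] For every $G>G_0$,~\eqref{eq:C} has at most one positive definite solution.
\end{itemize}
Then {\rm(a)} and {\rm(b)} are equivalent. If $\rk A\ne2$, they are equivalent to {\rm(c)}. If $\rk A\ge3$ and $\rk(B+B^\top)\ge2$, they are equivalent to {\rm(d)}.
\end{theorem}
\begin{proof}
As $G$ runs over all $G>G_0$, the matrix $Q_G$ runs over all $Q>Q_0$. By Lemma~\ref{lem:red} we may work with~\eqref{eq:N}. Theorem~\ref{thm:suff} shows that (a) implies (b), hence also (c) and (d). Assume now that (a) fails, so that the set $\mathcal U$ of isotropic vectors with $x^HQ_0x<0$ is nonempty. Then $A\ne0$.

\emph{Rank one.} Let $B=uv^\top$ and $x\in\mathcal U$. If $v^\top x=0$, Lemma~\ref{lem:obs}(iii) applies with $\kappa=0$. Otherwise $u^\top x=0$, and after a change of basis $x=v=e_1$ and $u_1=0$. Put $q=x^HQ_0x<0$ and $Q=\dg(q/2,s,\ldots,s)$. Any positive definite solution has the form $Z=Q+(u^H\ov Z^{-1}u)e_1e_1^\top$, so $z_{11}=q/2+\|u\|^2/s$. For large $s$ this is negative, while $Q>Q_0$. In both cases (b) and (c) fail.

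\emph{Rank at least two.} The isotropic vectors form a complex hypersurface or the whole space, and $\dim\ker B^\top\le n-2$. So $\mathcal U$ contains a connected complex manifold $\mathcal M$ of dimension at least $n-1$ on which $B^\top x\ne0$. If $Bx$ and $B^\top x$ are independent at some point of $\mathcal M$, then (b), (c) and (d) all fail. We may therefore assume that
\[
Bx=\kappa(x)B^\top x\qquad(x\in\mathcal M),
\]
with $\kappa$ holomorphic. At any point of $\mathcal M$, Lemma~\ref{lem:obs}(i) applies if $|\kappa|>1$, and (iii) applies otherwise. Thus (b) fails.

\emph{Rank at least three.} Differentiation along a tangent vector $\xi$ of $\mathcal M$ gives $(B-\kappa B^\top)\xi=d\kappa(\xi)B^\top x$. Hence $\rk(B-\kappa(x)B^\top)\le2$. If $\kappa$ were not constant, the $3\times3$ minors of $B-\lambda B^\top$ would vanish for infinitely many $\lambda$, and so for $\lambda=0$, which is impossible. Thus $\kappa$ is constant, and $F=B-\kappa B^\top$ has rank at most one. Since $(1-\kappa^2)B=F+\kappa F^\top$, we get $\kappa=\pm1$. By Lemma~\ref{lem:obs}(iii), (c) fails.

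Suppose in addition that $\rk(B+B^\top)\ge2$. Then $\kappa=1$, and the skew-symmetric matrix $F$ must vanish, so $B=B^\top$. There are $x,y\in\mathcal U$ with $x^\top By=1$. Otherwise the bilinear form $B$ would vanish on a hyperplane and have rank at most two. In a suitable basis starting with $x,y$, we have $B=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\oplus B'$. Put $q=x^HQ_0y$. For all $z_1,z_2>0$ with $z_1z_2=1+|q|^2/4$,
\[
\Psi_B\left(\bb z_1&q/2\\ \ov q/2&z_2\eb\oplus sI\right)=\bb0&q\\ \ov q&0\eb\oplus\left(sI-s^{-1}(B')^HB'\right)=:Q.
\]
The leading $2\times2$ block of $Q-Q_0$ is $\dg(-x^HQ_0x,-y^HQ_0y)>0$. So $Q>Q_0$ for large $s$, and (d) fails.
\end{proof}

For $G_0=0$, the rank restriction in (c) disappears. Define
\[
\alpha(M)=\max\{\|Mx\|:\ x^\top Mx=0,\ \|x\|\le1\}.
\]

\begin{theorem}\label{thm:all}
Let $A\in\CC^{n\times n}$, $H>0$ and $M=\ov H^{1/2}AH^{-1/2}$. The following are equivalent.
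\begin{itemize}
\item[{\rm(a)}] $\alpha(M)\le1$.
\item[{\rm(b)}] For every $G>0$,~\eqref{eq:C} has exactly one positive definite solution.
\item[{\rm(c)}] For every $G>0$,~\eqref{eq:C} has at least one positive definite solution.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that $\alpha(M)=\alpha(M^\top)$. Let $x$ be a unit vector with $x^\top Mx=0$ and $\nu=\|Mx\|>0$. The matrix $C=[x,\ \ov{Mx}/\nu]$ has orthonormal columns, and $S=C^\top MC$ satisfies $(S+\nu J)e_1=0$. Hence $S^\top-\nu J$ is singular, and $S^\top w=\nu Jw$ for a unit vector $w$. Then $x'=Cw$ is a unit vector with $(x')^\top Mx'=0$ and $\|M^\top x'\|\ge\|S^\top w\|=\nu$. So $\alpha(M)\le\alpha(M^\top)$, and equality follows by symmetry.

Take $G_0=0$. The change of basis $P=H^{1/2}$ turns $B$ into $M$ and $Q_0$ into $I-\ov MM^\top$. Condition (a) of Theorem~\ref{thm:G} becomes $\alpha(M^\top)\le1$, so (a) implies (b), which implies (c). If $\alpha(M)>1$, let $x$ attain $\alpha(M^\top)$. Then $x^HQ_0x<0$ and $\|Mx\|\le\|M^\top x\|$. Either these two vectors are independent, or $Mx=\kappa M^\top x$ with $|\kappa|\le1$. By Lemma~\ref{lem:obs}(ii) or (iii), (c) fails.
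\end{proof}

For comparison, $H_1>0$ holds for every $G>0$ exactly when $\|M\|\le1$. The ratio $\|M\|/\alpha(M)$ can be arbitrarily large (Example~\ref{ex:sym}), and $\alpha(M)=0$ when $n=1$.

\subsection{The uniqueness for~\eqref{eq:C} when $H$ varies}

A second reduction moves $H$ into the constant term. In this subsection only, let $B=G^{-1}A$, and put $R=\ov G^{-1}$. Since $\ov X(I+G\ov X)^{-1}=\ov R-\ov R(\ov X+\ov R)^{-1}\ov R$, we have
\begin{equation}\label{eq:shift}
X+A^H\ov X(I+G\ov X)^{-1}A=\Psi_B(X+R)-\Psi_B(R)\qquad(X>0).
\end{equation}

\begin{theorem}\label{thm:H}
Let $A\in\CC^{n\times n}$ and $G>0$. Equation~\eqref{eq:C} has at most one positive definite solution for every $H>0$ if and only if
\begin{equation}\label{eq:det}
|\det(C^\top G^{-1}AC)|\le\det(C^\top G^{-1}\ov C)\qquad\mbox{for all }C\in\CC^{n\times2}.
\end{equation}
\end{theorem}
\begin{proof}
The left side of~\eqref{eq:shift} is positive definite. So the uniqueness in question means that $\Psi_B$ is injective on $\{Z>R\}$. Condition~\eqref{eq:det} reads $|\det(C^\top BC)|\le\det(C^HRC)$.

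Assume~\eqref{eq:det}, and let $Z>R$, $T_ZC=\ov CS$ and $C^HZC=I_2$. As in~\eqref{eq:plane}, $S=C^\top BC$, so $|\det S|\le\det(C^HRC)<1$. Lemma~\ref{lem:two} gives injectivity.

If~\eqref{eq:det} fails, we may change the basis so that $R=I$ and the leading $2\times2$ block $B_{11}$ has $|\det B_{11}|>1$. Let $Z=\dg(s,s,s',\ldots,s')$ with $1<s<|\det B_{11}|^{1/2}$. As $s'\to\infty$, the eigenvalues of $\wT_Z$ tend to $\mu_1,\mu_2,0,\ldots,0$, where $\mu_1,\mu_2$ are the eigenvalues of $s^{-2}\ov B_{11}B_{11}$. These are nonnegative or conjugate, and $\mu_1\mu_2>1$. So the Jacobian tends to $(1+\mu_1)(1+\mu_2)(1-\mu_1\mu_2)<0$. It is positive at large multiples of $I$. By Lemma~\ref{lem:jac}, $\Psi_B$ is not injective on $\{Z>R\}$.
\end{proof}

For the plus sign,~\cite{LinChiang} gives a sufficient condition on $A$ alone, namely $\rho(\ov AA)<1$. For the minus sign, uniqueness rarely follows from $A$ alone.

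\begin{corollary}\label{cor:A}
Equation~\eqref{eq:C} has at most one positive definite solution for all $G,H>0$ if and only if either $\rk A\le1$, or $n=2$ and $|\det A|\le1$.
\end{corollary}
\begin{proof}
Condition~\eqref{eq:det} holds if $\rk A\le1$, and for $n=2$ it reads $|\det A|\le1$. Let $n\ge3$ and $\rk A\ge2$. We claim that $\ran(AC)$ and $\ran\ov C$ are different planes for some $C$. If not, then by density $\ran(AC)\subseteq\ran\ov C$ for every $C$ of rank two. Intersecting planes gives $Ax\in\CC\ov x$ for all $x$. The choices $x=e_j$, $e_j+e_k$ and $e_j+ie_k$ then give $A=0$, a contradiction.

For such a $C$, some $L\in\CC^{2\times n}$ makes $LAC$ nonsingular and $L\ov C$ singular. After a small perturbation of $L$, we have $0<|\det(L\ov C)|<|\det(LAC)|$. Choose $N$ with kernel $\ran\ov C$ and put $G^{-1}=L^HL+N^HN>0$. Then $C^\top G^{-1}=(L\ov C)^HL$, and~\eqref{eq:det} fails.
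\end{proof}

\section{An accelerated iteration and its convergence}\label{sec:I}

Let $(B,Q)$ be admissible, let $Z$ be the positive definite solution of~\eqref{eq:N}, and put $T=T_Z$. When the pair comes from~\eqref{eq:BQ}, the solution of~\eqref{eq:C} is $X=(H^{-1}+Z-Q)^{-1}$. The analysis in~\cite{LinChiang} does not cover this setting, since $G_1$ and $H_1$ may be indefinite and $\rho(\wT)$ may be one or larger. We apply the iteration of~\cite{LinChiang} to a shifted equation.

\begin{Algorithm}\label{alg}
{\rm
\begin{enumerate}
\item Choose an integer $r>1$, a number $t\ge0$ with $\eta(t)>0$, and $0<\delta<4\eta(t)/(4+t^2)$.
\item Compute $(A_1,G_1,H_1)$ by~\eqref{eq:one} from the coefficients
\[
\check A=\delta^{-1}B,\qquad\check G=\delta^{-1}I,\qquad\check H=Q-\delta I+\delta^{-1}B^HB.
\]
\item For $m=0,1,\ldots$, pass from the index $r^m$ to $r^{m+1}$ by $r-1$ applications of
\begin{equation}\label{eq:semi}
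\begin{aligned}
A_{i+j}&=A_j(I+G_iH_j)^{-1}A_i,\\
G_{i+j}&=G_j+A_j(I+G_iH_j)^{-1}G_iA_j^H,\\
H_{i+j}&=H_i+A_i^HH_j(I+G_iH_j)^{-1}A_i.
\end{aligned}
\end{equation}
The iterates are $Z_k=H_k+\delta I$.
\end{enumerate}
}
\end{Algorithm}

By~\eqref{eq:low} and~\eqref{eq:shift}, $\check X=Z-\delta I$ is a positive definite solution of~\eqref{eq:C} with the coefficients of step~2. In particular, $\check H>0$.

The pair $(B^\top,Q)$ has the same isotropic vectors as $(B,Q)$. So Theorem~\ref{thm:suff} also provides $Y>0$ with $Y-\ov B\,\ov Y^{-1}B^\top=Q$. Put
\[
K=(Z+Y-Q)^{-1},\qquad N=\check X^{-1}-K.
\]
Since $K^{-1}=Z+\ov B\,\ov Y^{-1}B^\top>\check X$, both $K$ and $N$ are positive definite. As also $K^{-1}=Y+B^H\ov Z^{-1}B$, the SMW formula gives
\begin{equation}\label{eq:K}
\ov K+TKT^H=\ov Z^{-1}.
\end{equation}
These matrices give the iterates in closed form. The proof is in Appendix~\ref{app:cf}.

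\begin{lemma}\label{lem:cf}
All the matrices $I+G_iH_j$ are nonsingular, and the right sides of~\eqref{eq:semi} depend only on $i+j$. With $\Omega_k=N+\wT^kK(\wT^k)^H$,
\[
Z_k=Z-(\wT^k)^H\Omega_k^{-1}\wT^k,\qquad A_k=\check X^{-1}\Omega_k^{-1}\wT^k.
\]
\end{lemma}

\begin{theorem}\label{thm:alg}
Let $(B,Q)$ be admissible. In exact arithmetic, Algorithm~\ref{alg} does not break down, and there are $Z_\infty$, $A_\infty$ and $0<\theta<1$ such that
\[
\|Z_{r^m}-Z_\infty\|+\|A_{r^m}-A_\infty\|=O(\theta^{r^m}).
\]
The limits distinguish three cases.
\begin{itemize}
\item[{\rm(a)}] If $\rho(\wT)<1$, then $A_\infty=0$ and $Z_\infty=Z$.
\item[{\rm(b)}] If $\rho(\wT)=1$, then $A_\infty$ has rank one. Let $\ell$ span $\ran A_\infty^H$.
\item[{\rm(c)}] If $\rho(\wT)>1$, then $A_\infty=0$, and $Z_\infty$ is a solution of~\eqref{eq:N} with one negative eigenvalue. The largest positive eigenvalue of $\wT_{Z_\infty}^H$ is simple. Let $\ell$ be an eigenvector for it.
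\end{itemize}
In cases {\rm(b)} and {\rm(c)}, the line $Z_\infty+\mathbb R\,\ell\ell^H$ contains exactly two solutions of~\eqref{eq:N}, and $Z$ is the larger one.
\end{theorem}
\begin{proof}
Case (a) is immediate from Lemma~\ref{lem:cf}. Otherwise, by Theorem~\ref{thm:suff}, $\mu=\rho(\wT)\ge1$ is a simple eigenvalue and all the others lie in the open unit disk. Let $\Pi=p\ell^H$ be its spectral projector, with $\ell^Hp=1$. We shall see that this $\ell$ is the vector in the statement, up to a factor. Put
\[
L_k=I-\Pi+\mu^{-k}\Pi,\qquad M_k=L_k\wT^k,\qquad\Theta_k=L_kNL_k^H+M_kKM_k^H.
\]
Lemma~\ref{lem:cf} becomes $Z_k=Z-M_k^H\Theta_k^{-1}M_k$ and $A_k=\check X^{-1}L_k^H\Theta_k^{-1}M_k$. Now $M_k\to\Pi$ and $L_k\to L$ geometrically, where $L=I$ if $\mu=1$ and $L=I-\Pi$ if $\mu>1$. In both cases $\Theta=LNL^H+\Pi K\Pi^H>0$. So $Z_k$ and $A_k$ converge geometrically in $k$ to
\[
Z_\infty=Z-(p^H\Theta^{-1}p)\,\ell\ell^H,\qquad A_\infty=\check X^{-1}L^H\Theta^{-1}p\,\ell^H.
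\]
This proves the rate and (b).

The antilinear map $x\mapsto T^H\ov x$ commutes with its square $\wT^H$, so $T^H\ov\ell=\lambda\ell$ with $|\lambda|^2=\mu$. Put $\omega=\ell^HZ^{-1}\ell$ and $Z(s)=Z+s\ell\ell^H$. This matrix is nonsingular exactly when $1+s\omega\ne0$, and then SMW gives
\begin{gather}
\Psi_B(Z(s))-Q=\frac{s(1+\mu+s\omega)}{1+s\omega}\,\ell\ell^H,\label{eq:line}\\
T_{Z(s)}^H=T^H-\frac{s\lambda}{1+s\omega}\,\ell\ell^\top\ov Z^{-1}.\label{eq:Ts}
\end{gather}
By~\eqref{eq:line}, the solutions on the line are $s=0$ and $s_-=-(1+\mu)/\omega<0$. This proves the last assertion.

Finally let $\mu>1$. Then $L^H\ell=0$ and $\Theta\ell=(\ell^HK\ell)p$. Hence $A_\infty=0$ and $p^H\Theta^{-1}p=1/(\ell^HK\ell)$. By~\eqref{eq:K}, $\omega=(1+\mu)\ell^HK\ell$, so $Z_\infty=Z(s_-)$. It has one negative eigenvalue because $1+s_-\omega=-\mu$. By~\eqref{eq:Ts}, the map $x\mapsto T_{Z_\infty}^H\ov x$ sends $\ell$ to $-(\lambda/\mu)\ell$ and agrees with $x\mapsto T^H\ov x$ modulo $\CC\ell$. So $\wT_{Z_\infty}^H$ has the eigenvalues of $\wT$, with $\mu$ replaced by $1/\mu$, and $\ell$ is an eigenvector for $1/\mu$. By Lemma~\ref{lem:spec}, every other positive eigenvalue is less than $1/\mu$.
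\end{proof}

\section{Examples}\label{sec:E}

The following examples are computed exactly.

\begin{example}\label{ex:sym}
{\rm
Let $n\ge2$, and let $M=M^\top$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then $\alpha(M)=\sqrt{\sigma_1\sigma_2}$. Indeed, by Takagi's factorization we may take $M=\dg(\sigma_j)$. For an isotropic unit vector $x$, the numbers $p_j=|x_j|^2$ satisfy $\sigma_1p_1\le\sum_{j\ge2}\sigma_jp_j$. Multiplying this by $\sigma_1-\sigma_2$ gives
\[
\sum_j\sigma_j^2p_j\le\sigma_1\sigma_2p_1+\sum_{j\ge2}\sigma_j(\sigma_j+\sigma_1-\sigma_2)p_j\le\sigma_1\sigma_2.
\]
If $M\neq0$, equality holds in the direction $\sqrt{\sigma_2}\,e_1+i\sqrt{\sigma_1}\,e_2$.

Thus, for $H=I$ and $A=\dg(a,1/a)$ with any $a\ge1$, equation~\eqref{eq:C} has exactly one positive definite solution for every $G>0$, diagonal or not. Take $a=4$ and $G=gI$. The first diagonal entry of $Z$ solves $z-16/z=g-15$, and $\rho(\wT)=16/z^2$ for $g\le15$. So $g=15$ gives the critical case of Theorem~\ref{thm:alg}. For $g=9$, both $G_1$ and $H_1$ are indefinite and $\rho(\wT)=4$. The first entry of $Z_\infty$ is then $-8$, and the correction changes it to $2$, which gives $x_{11}=1/9$.
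}
\end{example}

\begin{example}\label{ex:none}
{\rm
Let $H=I$ and $A=\dg(4,1)$, so that $\alpha(A)=2$. For
\[
G=\bb19&-2i\\2i&1\eb\qquad\mbox{we have}\qquad Q_G=\bb4&2i\\-2i&1\eb\ge0.
\]
The kernel of $Q_G$ is spanned by the isotropic vector $(1,2i)^\top$. By Lemma~\ref{lem:obs}(iii), equation~\eqref{eq:C} has no positive definite solution.
}
\end{example}

\begin{example}\label{ex:rank}
{\rm
Rank two must be excluded for statement (c) of Theorem~\ref{thm:G}. Let $H=I$, $A=\left[\begin{smallmatrix}0&-2\\3&0\end{smallmatrix}\right]$ and $G_0=\dg(0,8)$. Then $Q_0=\dg(-3,0)$ and the isotropic vectors form the two axes, so (a) fails. With $d=\det Z$, equation~\eqref{eq:N} reads
\[
q_{11}=z_{11}(1-9/d),\qquad q_{12}=z_{12}(1-6/d),\qquad q_{22}=z_{22}(1-4/d).
\]
Every $Q>Q_0$ has $q_{22}>0$. If $q_{11}>0$, the pair is admissible. If $q_{11}=0$, take $d=9$ and choose $z_{11}$ to give this determinant. If $q_{11}<0$, any root $d\in(4,6)$ of
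\[
\frac1d=\frac{q_{11}q_{22}}{(d-9)(d-4)}-\frac{|q_{12}|^2}{(d-6)^2}
\]
gives a positive definite solution. A root exists by the intermediate value theorem, unless $q_{12}=0$ and $-q_{11}q_{22}\ge1$. In that case take $d=6$ and choose $z_{12}$ to give this determinant. So (c) holds.
}
\end{example}

\section{Conclusion}\label{sec:C}

The minus-sign CDARE has a positive definite solution for every $G>0$ exactly when $\alpha(\ov H^{1/2}AH^{-1/2})\le1$, and uniqueness is then automatic. For a single triple $(A,G,H)$, admissibility is a sufficient condition; our necessity statements concern families in which $G$ or $H$ varies. An admissible equation can have one closed-loop eigenvalue outside the open unit disk. For this reason the shifted iteration, which keeps its order of convergence, may need a correction of rank one.

\appendix
\section{Deferred proofs}

\subsection{The proof of Lemma~\ref{lem:obs}}\label{app:obs}

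\begin{proof}
In (i) and (ii), $x$ and $y$ are independent, because $b\ne0=x^\top Bx$. Complete them to a basis $[x,y,W]$ and change the basis by $P_\epsilon=[\epsilon^{-1}x,\ \epsilon y,\ \epsilon^2W]$. As $\epsilon\to0$,
\[
B_\epsilon:=P_\epsilon^\top BP_\epsilon\to B_0:=\bb0&b\\c&0\eb\oplus0.
\]
The $(1,1)$ entry of $Q_\epsilon:=P_\epsilon^HQ_0P_\epsilon$ tends to $-\infty$, the rest of its first row stays bounded, and its trailing block of order $n-1$ tends to zero. Consequently, for a compact set of Hermitian matrices $Q$ with positive definite trailing blocks, we have $Q>Q_\epsilon$ on the whole set once $\epsilon$ is small.

(i) Choose $|b|<s_1<\sqrt{|bc|}<s_2$. For $s\in[s_1,s_2]$,
\begin{gather*}
\Psi_{B_0}(sI)=\dg(s-|c|^2/s,\ s-|b|^2/s,\ s,\ldots,s),\\
\operatorname{Jac}\Psi_{B_0}(sI)=|1+\ov bc/s^2|^2\,(1-|bc|^2/s^4).
\end{gather*}
The trailing block is positive definite, and the Jacobian has opposite signs at $s_1$ and $s_2$. For small $\epsilon$, the segment of matrices $sI$ therefore lies in one component of the open set $\{Z>0:\Psi_{B_\epsilon}(Z)>Q_\epsilon\}$, and $\operatorname{Jac}\Psi_{B_\epsilon}$ takes both signs there. Lemma~\ref{lem:jac} completes this case.

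(ii) We use a factorization of the kind familiar from spectral factorization in Riccati theory. If $Z$ is a Hermitian solution of~\eqref{eq:N} and $T=T_Z$, then
\[
\Sigma(B,Q):=\bb Q&B^H+i\ov B\\B-iB^\top&-\ov Q\eb
=\bb I&i\ov T\\-T&I\eb^H\bb Z&0\\0&-\ov Z\eb\bb I&i\ov T\\-T&I\eb.
\]
Hence $(-1)^n\det\Sigma(B,Q)\ge0$. For $Q=\dg(-\gamma,1,\ldots,1)$, however,
\[
(-1)^n\det\Sigma(B_0,Q)=(\gamma-|c-ib|^2)(\gamma-|b-ic|^2).
\]
Since $|c-ib|^2-|b-ic|^2=4\im(b\ov c)\ne0$, some $\gamma$ makes this negative. For small $\epsilon$ it stays negative with $B_\epsilon$ in place of $B_0$, and $Q>Q_\epsilon$.

(iii) A large multiple of the orthogonal projector onto $x^\perp$ exceeds $Q_0$. Now let $Q\ge0$ have kernel $\CC x$, and suppose that $Z>0$ is a solution. A change of basis preserves the hypotheses, so we may take $Z=I$. Then $Q=I-B^HB$. Thus $\|B\|\le1$, and $\|Bv\|=\|v\|$ exactly for $v\in\CC x$. From
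\[
\|x\|=\|Bx\|=|\kappa|\,\|B^\top x\|\le\|B^\top x\|\le\|x\|
\]
we see that $v=B^H\ov x$ has the same norm as $\ov x$. As $B$ is a contraction, $Bv=\ov x$. Hence $\|Bv\|=\|v\|$, and $v$ is a nonzero multiple of $x$. This contradicts $v^Hx=x^\top Bx=0$.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:cf}}\label{app:cf}

\begin{proof}
We adapt the standard decoupling of the state and costate equations. To a triple $(A_k,G_k,H_k)$, attach the linear relation between pairs $(x,y)$ and $(x',y')$ given by
\begin{equation}\label{eq:rel}
x'=A_kx-G_ky',\qquad y=H_kx+A_k^Hy'.
\end{equation}
The relation determines the triple. If $I+G_iH_j$ is nonsingular, eliminating the middle pair shows that relation $i$ followed by relation $j$ is the relation of the triple~\eqref{eq:semi}. The same elimination shows that the relation of $(A_1,G_1,H_1)$ consists of two steps of
\begin{equation}\label{eq:half}
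\ov{x'}=\check Ax-\check G\,\ov{y'},\qquad y=\check Hx-\check A^H\,\ov{y'}.
\end{equation}

For every pair introduce the coordinates $v=y-\check Xx$ and $u=x+Kv$, so that
\[
x=u-Kv,\qquad y=\check X(u+Nv).
\]
By~\eqref{eq:N}, the system~\eqref{eq:half} is equivalent to $\ov{x'}=Tx-\ov Z^{-1}\ov{v'}$ and $v=-T^H\ov{v'}$. By~\eqref{eq:K}, it is therefore equivalent to $\ov{u'}=Tu$ and $v=-T^H\ov{v'}$. Hence, for $k=1$, the relation~\eqref{eq:rel} is
\begin{equation}\label{eq:dec}
u'=\wT^ku,\qquad v=(\wT^k)^Hv'.
\end{equation}
For any $k$, if~\eqref{eq:dec} holds and $y'=0$, then
\begin{equation}\label{eq:Om}
0=u'+Nv'=\wT^kx+\Omega_kv',\qquad\mbox{where }\Omega_k>0.
\end{equation}

Assume that~\eqref{eq:rel} and~\eqref{eq:dec} agree for $k=i$ and $k=j$, and let $(I+G_iH_j)\xi=0$. The pairs
\[
(0,\ A_i^HH_j\xi),\qquad(\xi,\ H_j\xi),\qquad(A_j\xi,\ 0)
\]
are linked by the relations $i$ and $j$. Apply~\eqref{eq:Om}, with $k=i+j$, to the first and last pairs. It shows that the coordinate $v$ vanishes for the last pair, and hence for all three. Then $u$ vanishes for the first pair, and hence for all three. So $\xi=0$, and $I+G_iH_j$ is nonsingular. It follows that~\eqref{eq:rel} and~\eqref{eq:dec} agree for $k=i+j$, and by induction for all $k$.

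Finally, put $y'=0$ in~\eqref{eq:rel}. By~\eqref{eq:Om}, $v'=-\Omega_k^{-1}\wT^kx$. The two formulas now follow from $H_kx=y=\check Xx+(\wT^k)^Hv'$ and $A_kx=x'=-\check X^{-1}v'$.
\end{proof}

\end{document}
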